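# A SHORT PROOF THAT ADJACENT-RANK BAGS MINIMISE AUC WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group means of responses determine the area under the ROC curve (AUC) of a fixed scorer only up to an interval. Anonymous (2027) proved that, for distinct scores and equal-sized groups, grouping adjacent ranks gives the narrowest interval when all response probabilities are equal. Under an integrality condition, the same grouping is optimal in the worst case. We give a simpler proof by comparing both problems with a single bag. Averaging the adjacent-rank bags bounds their width from above. Reversing one fixed vector inside each bag of any partition gives the matching lower bound. The proof needs no decomposition over score thresholds and no concavity argument. It establishes minimax optimality without the integrality condition and shows that the optimal partition is unique.

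## 1 INTRODUCTION

An evaluator who sees only the mean response of each group, or *bag*, cannot tell where inside a bag the positive responses lie. Several AUC values are then consistent with the data, and the length of their range is the *sharp width*. This width depends on how the bags were formed, so it can be reduced before any response is released.

Anonymous (2027) introduced this design problem, and we call that work the source paper. Its main result, Theorem 4, concerns $m$ bags of $n$ rows with distinct scores and overall response rate $\pi$. The theorem says that bags of consecutive ranks minimise the width when every row has response probability $\pi$. If $n\pi$ is an integer, they also minimise the worst-case width. That worst case equals $1/m$ and is attained at the constant probability vector.

The source proof starts from an exact width formula for every partition and every vector of bag masses. It then compares partitions one score threshold at a time, and compares mass vectors by concavity. We avoid these steps by working with a row's *position within its bag*. In a bag of consecutive ranks, rank and position differ by a constant, which cancels from AUC differences. In any bag, two rows are at least as far apart in rank as in position. The first fact gives the upper bound and the second gives the lower bound.

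This paper makes two contributions.

- We prove a two-sided inequality from the definition of AUC (Theorem 1). Every assertion of the source theorem follows from it by substitution (Corollary 2).
- We obtain minimax optimality at every prevalence, and uniqueness of the optimum, from the same argument (Corollaries 2 and 3).

## 2 Related Work

**Bag design for evaluation.** The model, the optimality theorem and the closed form for the contiguous width are due to Anonymous (2027). Their Appendices A.6 and A.7 complete the only earlier proof of the theorem that we know. They state minimax optimality for integer $n\pi$ and check noninteger instances by enumeration. The noninteger case can also be deduced by combining those two appendices, so our main claim is the simpler proof.

**AUC from binned scores.** Cormode & Markov (2023, Section 4.1 of the arXiv version) observe that a score histogram leaves only within-bucket pairs unresolved. They obtain worst-case error $1/(2m)$ for $m$ equal-depth buckets, which is the binary-label counterpart of the upper bound $1/m$. Xu & Tan (2026) give sharp AUC intervals for prespecified ordered bins, with and without a limit on within-bin information. These results take the bins to be score intervals and do not compare them with arbitrary partitions.

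**Ordered partitions.** Consecutive groups are optimal for within-group squared error (Fisher, 1958), an objective that PriorBoost uses to curate bags (Javanmard et al., 2024). Anily & Federgruen (1991) give conditions on group costs under which structured optimal partitions exist. Our proof does not invoke these results.

**Classical ingredients.** The passage from pairwise comparisons to a rank sum is that of Mann & Whitney (1947), and its soft-label form is Proposition 1 of the source paper. Filling coordinates in order is the continuous-knapsack rule (Dantzig, 1957), which the source paper also uses to construct endpoints. We verify it by the sign argument familiar from Neyman & Pearson (1933). Averaging over a symmetry and pairing opposite terms are standard devices. All of these steps are carried out in full below.

## 3 Problem Formulation

We work in the canonical design class of the source paper. Section 3.1 defines the target, and Section 3.2 defines the width.

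**3.1 Rows, Worlds and AUC.** Fix integers $m,n\ge1$ and a prevalence $\pi\in(0,1)$. There are $N=mn$ rows with scores $s_1<\dots<s_N$, so the index of a row is its rank. A *world* is a vector of response probabilities in

$$\mathcal R_\pi=\Big\{\rho\in[0,1]^N:\ \sum_i\rho_i=N\pi\Big\}.$$

The *flat world* is $\pi\mathbf 1$. With $h_{il}=\mathbb 1\{s_i>s_l\}+\frac12\mathbb 1\{s_i=s_l\}$, the target is

$$\mathrm{AUC}(\rho)=\frac1Z\sum_{i,l=1}^N\rho_i(1-\rho_l)h_{il},\qquad Z=N^2\pi(1-\pi).\tag{1}$$

**3.2 Partitions and Width.** Let $\mathcal B_{m,n}$ be the set of partitions of the rows into $m$ bags of size $n$, ignoring the order of the bags. The *score-contiguous* partition $B^{\mathrm{sc}}$ has bags $\{(j-1)n+1,\dots,jn\}$ for $j=1,\dots,m$. Two worlds are *$B$-compatible* if they have the same sum on every bag of $B$. The sharp width at a reference world $\rho$ is

$$\mathsf W(B\mid\rho)=\max\big\{\mathrm{AUC}(y)-\mathrm{AUC}(x):\ x,y\in\mathcal R_\pi\text{ are $B$-compatible with }\rho\big\}.\tag{2}$$

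The maximum exists by compactness. The minimax problem is to minimise $\sup_{\rho\in\mathcal R_\pi}\mathsf W(B\mid\rho)$ over $B\in\mathcal B_{m,n}$.

## 4 Width Bounds and Optimal Designs

We first state the inequality and its consequences, and then compare the argument with the source proof. Appendix A contains the complete proofs.

**4.1 A Saddle-Point Inequality.** Write $b=n\pi$ for the mass of a bag in the flat world and $f=b-\lfloor b\rfloor$ for its fractional part. Set

$$w^\star=\frac1m\left(1-\frac{f(1-f)}{b(n-b)}\right).$$

**Theorem 1 (Contiguous bags and the flat world form a saddle point).** *For every $\rho\in\mathcal R_\pi$ and every $B\in\mathcal B_{m,n}$,*

$$\mathsf W(B^{\mathrm{sc}}\mid\rho)\ \le\ w^\star\ \le\ \mathsf W(B\mid\pi\mathbf 1).\tag{3}$$

To see the mechanism, take $m=2$, $n=3$ and $\pi=\frac12$, so that $Z=9$ and $w^\star=4/9$. Place $(1,\frac12,0)$ in each bag in rank order, and then reverse it. One unit of mass in each bag rises by at least two ranks, so AUC rises by at least $4/9$ under any partition. Contiguous bags allow no larger change, even if their masses are unequal. Their average is a single vector of mass $\frac32$, and $(1,\frac12,0)$ and its reversal are the extreme cases for such a vector.

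**4.2 Optimality and Uniqueness.** The first corollary contains Theorem 4 of the source paper.

**Corollary 2 (Flat-world and minimax optimality).** *For every $\pi\in(0,1)$:*

1. *$B^{\mathrm{sc}}$ minimises $\mathsf W(B\mid\pi\mathbf 1)$ over $\mathcal B_{m,n}$.*
2. *The flat world maximises $\mathsf W(B^{\mathrm{sc}}\mid\rho)$ over $\mathcal R_\pi$.*
3. *$B^{\mathrm{sc}}$ solves the minimax problem.*

*All three optimal values equal $w^\star$, which is $1/m$ when $n\pi$ is an integer.*

The lower bound in (3) is proved term by term, so its equality case can be read off directly.

**Corollary 3 (Unique optimal partition).** *No partition other than $B^{\mathrm{sc}}$ minimises the flat-world width or solves the minimax problem.*

**4.3 Comparison with the Source Proof.** Both proofs use the rank-sum identity and the ordered filling of a bag. Table 1 lists where they differ.

Table 1: Steps in the two proofs. References in the middle column are to the source paper.

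| Task | Source proof | This proof |
|---|---|---|
| Evaluate widths | Exact formula for all partitions and masses, then its evaluation on equally spaced ranks (Theorem 2, Proposition 3) | One bag at the single mass $n\pi$ |
| Compare partitions | Reduction from $b$ to $\min(b,n-b)$, layer representation, subadditivity of a threshold cost, an inequality modulo $n$, and integration over thresholds (A.6) | Rank gaps are at least position gaps |
| Compare worlds | Piecewise-linear expansion of the bag width, concavity from its slopes, and Jensen's inequality (A.7) | The average of the bags has mass $n\pi$ |

## 5 Conclusion

The optimality of adjacent-rank bags follows from one averaging step and one reversal. These steps treat integer and fractional bag masses together and identify the unique optimal partition.

Like the source theorem, our result assumes distinct scores, equal capacities and a separate probability for each row. The source paper's threshold argument does not rely on equally spaced ranks, so its flat-world comparison extends to tied scores. That extension is outside the stated theorem, and our argument does not give it. The full theorem fails with ties, as the example in Appendix B shows.

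## REFERENCES

Shoshana Anily and Awi Federgruen. Structured partitioning problems. *Operations Research*, 39(1):130–149, 1991.

Anonymous. Bag design for model evaluation from aggregate labels. Under review at ICLR, 2027.

Graham Cormode and Igor Markov. Federated calibration and evaluation of binary classifiers. *Proceedings of the VLDB Endowment*, 16(11), 2023. arXiv:2210.12526.

George B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

Walter D. Fisher. On grouping for maximum homogeneity. *Journal of the American Statistical Association*, 53(284):789–798, 1958.

Adel Javanmard, Matthew Fahrbach, and Vahab Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. In *Proceedings of the 41st International Conference on Machine Learning*, pp. 21410–21429, 2024.

Henry B. Mann and Donald R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *The Annals of Mathematical Statistics*, 18(1):50–60, 1947.

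Jerzy Neyman and Egon S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society of London, Series A*, 231:289–337, 1933.

Hengyao Xu and Tao Tan. Sharp identification and finite-sample inference for AUC from binned data. *arXiv preprint arXiv:2611.41458*, 2026.

## A Proofs

The arguments here use only the definitions in Sections 3 and 4.1.

### A.1 Proof of Theorem 1

**Statement of Theorem 1.** Every world $\rho$ and partition $B$ satisfy $\mathsf W(B^{\mathrm{sc}}\mid\rho)\le w^\star\le\mathsf W(B\mid\pi\mathbf 1)$.

*Proof.*

**Rank sums.** Since $\sum_l h_{il}=i-\frac12$ and $h_{il}+h_{li}=1$, the double sum in (1) equals $\sum_i i\rho_i-\frac12N\pi-\frac12(N\pi)^2$. Any two worlds therefore satisfy

$$Z\,\{\mathrm{AUC}(y)-\mathrm{AUC}(x)\}=\sum_{i=1}^N i\,(y_i-x_i).\tag{4}$$

**One bag.** Let $P=\{u\in[0,1]^n:\sum_tu_t=b\}$ and $k=\lfloor b\rfloor<n$. Let $v=(1,\dots,1,f,0,\dots,0)\in P$ have $k$ leading ones. For $u\in P$,

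$$\sum_t t\,(u_t-v_t)=\sum_t(t-k-1)(u_t-v_t)\ge0,\tag{5}$$

because $v_t=1$ for $t<k+1$ and $v_t=0$ for $t>k+1$. Thus $v$ minimises $\sum_t tu_t$ on $P$. Reversing $u$ turns this sum into $(n+1)b-\sum_t tu_t$, so the reversal of $v$ maximises it. Writing $t'=n+1-t$, the maximum minus the minimum is

$$D=\sum_t(t'-t)\,v_t=k(n-k)+f(n-2k-1)=b(n-b)-f(1-f).$$

Since $Z=m^2b(n-b)$, we have $mD=Zw^\star$.

**Upper bound by averaging.** Let $x,y$ be $B^{\mathrm{sc}}$-compatible with $\rho$, and write $x_{jt},y_{jt}$ for their values at rank $(j-1)n+t$. Each world has total mass $mb$, so the averages $\bar x_t=\frac1m\sum_jx_{jt}$ and $\bar y_t=\frac1m\sum_jy_{jt}$ define vectors in $P$. The offset $(j-1)n$ cancels from (4), because $\sum_t(y_{jt}-x_{jt})=0$ for each $j$. Hence

$$Z\,\{\mathrm{AUC}(y)-\mathrm{AUC}(x)\}=m\sum_t t\,(\bar y_t-\bar x_t)\le mD.\tag{6}$$

This gives $\mathsf W(B^{\mathrm{sc}}\mid\rho)\le w^\star$.

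**Lower bound by reversal.** List the ranks in bag $j$ of $B$ as $r_{j1}<\dots<r_{jn}$. Now let $x$ take the value $v_t$ at rank $r_{jt}$, and let $y$ take the value $v_{t'}$ there. Both have mass $b$ in every bag, so both are $B$-compatible with the flat world. For $t<t'$ we have $v_t\ge v_{t'}$, and $r_{jt'}-r_{jt}\ge t'-t$ because ranks are distinct integers. Pair position $t$ with $t'$ in (4), noting that a middle position contributes zero:

$$\begin{aligned}Z\,\{\mathrm{AUC}(y)-\mathrm{AUC}(x)\}&=\sum_{j=1}^m\sum_{t\le n/2}(r_{jt'}-r_{jt})(v_t-v_{t'})\\&\ge m\sum_{t\le n/2}(t'-t)(v_t-v_{t'})=mD.\end{aligned}\tag{7}$$

This gives $\mathsf W(B\mid\pi\mathbf 1)\ge w^\star$. ∎

### A.2 Proof of Corollary 2

*Proof.* Taking $B=B^{\mathrm{sc}}$ and $\rho=\pi\mathbf 1$ in (3) gives $\mathsf W(B^{\mathrm{sc}}\mid\pi\mathbf 1)=w^\star$. The right and left inequalities in (3) are then claims 1 and 2. Claim 3 follows because every $B$ satisfies

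$$\sup_\rho\mathsf W(B\mid\rho)\ \ge\ \mathsf W(B\mid\pi\mathbf 1)\ \ge\ w^\star=\sup_\rho\mathsf W(B^{\mathrm{sc}}\mid\rho).$$

If $n\pi$ is an integer, then $f=0$ and $w^\star=1/m$. ∎

### A.3 Proof of Corollary 3

*Proof.* If $B\ne B^{\mathrm{sc}}$, then $n\ge2$ and some bag $j$ is not an interval of ranks, so $r_{jn}-r_{j1}>n-1$. Also $v_1>v_n$. Otherwise all $n$ entries of $v$ would equal $\pi$, whereas at most one lies strictly between zero and one. The term with this $j$ and $t=1$ makes (7) strict. Therefore $\sup_\rho\mathsf W(B\mid\rho)\ge\mathsf W(B\mid\pi\mathbf 1)>w^\star$. ∎

## B The Width Formula and Tied Scores

Appendix A does not use the general width formula, which is Theorem 2 of the source paper. We derive it here for completeness, by essentially the source argument, and use it to examine ties.

**Bagwise formula.** Allow arbitrary scores and set $G_i=N^{-1}\sum_l\operatorname{sign}(s_i-s_l)$. Then $\sum_lh_{il}=N(1+G_i)/2$, so (4) holds with the coefficient $i$ replaced by $NG_i/2$. The worlds with bag masses $b_1,\dots,b_m$ form a product of one set per bag, so the ranges of the bagwise sums add:

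$$\mathsf W(B\mid\rho)=\frac{1}{2N\pi(1-\pi)}\sum_{j=1}^m\Delta_j.\tag{8}$$

Here $b_j=\sum_{i\in B_j}\rho_i$, and $\Delta_j$ is the maximum minus the minimum of $\sum_{i\in B_j}G_iu_i$ over $u\in[0,1]^{B_j}$ with sum $b_j$.

If $b_j=n$, only one $u$ is feasible. Otherwise, sort the bag's coefficients as $g_1\le\dots\le g_n$, and define $k$ and $v$ from $b_j$. Inequality (5), with $g_t-g_{k+1}$ in place of $t-k-1$, shows that filling from the smallest coefficient attains the minimum. The same argument applied to $-G$ gives the maximum.

**An example with ties.** Take scores $(1,2,2,3)$ with $m=n=2$ and $\pi=\frac12$, so that $G=(-\frac34,0,0,\frac34)$. At the flat world, $\Delta_j$ is the absolute difference of the two coefficients in bag $j$. Each of the three partitions has $\Delta_1+\Delta_2=\frac32$, so (8) gives width $\frac34>1/m$. The minimax value $1/m$ can therefore fail with tied scores, even when $n\pi$ is an integer.
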